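# Approximate convexity of probabilistic constraints with balanced independent discrete distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a joint probabilistic constraint defined by a set that is convex jointly in the decision and the random vector. The random vector has $s$ independent discrete components, and every value of every component has probability at least $\beta$. We prove an approximate counterpart of Prékopa's convexity theorem. For every risk level $\alpha\le 1/2$ the feasible set is covered by at most $(2s)^k$ convex sets of $\varepsilon$-feasible points, where $k$ depends only on $\varepsilon$ and $\beta$. Here $\varepsilon$-feasibility allows the risk $(1+\varepsilon)\alpha$ and an $\varepsilon$-perturbation of the realizations. For fixed $\varepsilon$ and $\beta$, a randomized cutting plane method finds an $\varepsilon$-feasible point whose cost exceeds the optimal value by an arbitrarily small amount. The number of convex subproblems it solves is polynomial in the dimensions and in $1/\alpha$. The covering theorem fails without independence, the bound $\beta$, the perturbation or the extra risk. For multicommodity network design with such demands we obtain both cost and risk within a factor $1+\varepsilon$.

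**Key words.** stochastic programming – probabilistic constraints – discrete distributions – approximation schemes

## 1. Introduction

Capacities, reserves and inventories are often required to suffice with a prescribed probability. This leads to the problem

$$
\begin{aligned}
\min\quad & c(x)\\
\text{subject to}\quad & \mathbb P\{(x,\xi)\in G\}\ge 1-\alpha,\\
& x\in X,
\end{aligned}\tag{1}
$$

where $c$ is a convex function, $X\subseteq\mathbb R^n$ and $G\subseteq\mathbb R^n\times\mathbb R^q$ are closed convex sets, $\xi$ is a random vector, and $\alpha\in(0,1/2]$. The principal example is

$$
G=\{(x,u):\ Tx+Wy\ge b+Au\ \text{ for some } y\ge0\}. \tag{2}
$$

It includes systems with random right hand sides, as well as two-stage models in which a feasible recourse $y$ must exist. Random matrices $T$ and $W$ are not covered.

If $\xi$ has a log-concave distribution, the feasible set of (1) is convex, by a theorem of Prékopa [19]. For discrete distributions this is false, and the theory has taken a combinatorial direction. Dentcheva, Prékopa and Ruszczyński [5] studied discrete concavity and efficient points for constraints $Tx\ge\xi$. Ruszczyński [20] assigned a binary variable to every scenario and strengthened the resulting model by a partial order of the scenarios. Much work on valid inequalities followed (see [12, 14]). The scenario problem is NP-hard [14]. Sampling reduces the number of scenarios [13], but leaves a problem of the same kind.

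Convex restrictions [16] and scenario approximations with enlarged noise [17] are tractable but conservative. For covering problems with arbitrary distributions, Swamy [21] and Xie and Ahmed [22] obtain the risk $(1+\varepsilon)\alpha$ at a cost factor of order $1/\varepsilon$. Approximation schemes are known for a single inequality with independent random coefficients [3, 4]. Blanchet, Jorritsma and Zwart [1] show, for a bilinear model in fixed dimension, that convex problems emerge as $\alpha\to0$.

In the network example of [20] the demands are generated by independent factors, and only a moderate number of variables had to be made binary. This suggests a question. How much of the nonconvexity of (1) remains when the randomness comes from independent discrete sources?

Throughout, we assume that $\xi=(\xi_1,\dots,\xi_s)$ has **independent** components, which may themselves be vectors. The component $\xi_i$ has a distribution $\mu_i$ on a finite set $\Xi_i$, and is **$\beta$-balanced**:

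$$
\mu_i(a)\ge\beta\quad\text{for all } a\in\Xi_i,
$$

with $\beta\in(0,1/2]$. There may be exponentially many scenarios, and the right hand sides in (2) may be strongly dependent. After an affine change of $G$ we may assume that

$$
\mathbb E\xi_i=0,\qquad \operatorname{diam}\Xi_i\le1 .
$$

Let $K(x)=\{u:(x,u)\in G\}$, and let $D(x,u)$ be the Euclidean distance from $u$ to $K(x)$. The function $D$ is jointly convex and lower semicontinuous. It is 1-Lipschitz in $u$ whenever $K(x)\neq\emptyset$. We put

$$
Z=\{x:\ \mathbb P\{\xi\in K(x)\}\ge1-\alpha\}.
$$

**Definition 1.** *Let $\varepsilon\in(0,1/2]$. A point $x$ is* $\varepsilon$-feasible *if for some $\theta\in[1-\varepsilon,1]$*

$$
\mathbb P\{D(x,\theta\xi)>\varepsilon\}\le(1+\varepsilon)\alpha. \tag{3}
$$

Thus the deviations from the mean are reduced by at most a fraction $\varepsilon$, and the whole vector may then be moved by a distance $\varepsilon$. For scalar components and $\alpha\le\beta/10$ the second operation can be absorbed into the first (Corollary 1).

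Our main result is that $Z$ is covered by at most $(2s)^{k(\varepsilon,\beta)}$ convex sets of $\varepsilon$-feasible points. The bound does not involve $n$, $\alpha$, or the number of inequalities defining $G$. It leads to an approximation scheme in the sense of Definition 1. To our knowledge, no such scheme was known for (1)–(2) with these distributions and unrestricted dimensions. The constant $k$ that we obtain is very large, and we make no claim of practical efficiency.

The proof uses several known ideas. Enumerating a few influential variables is the strategy of [3, 4]. There the remaining variables are handled by a central limit theorem, whose analogue for polyhedra has an error growing with the number of facets [11]. Fractionally subadditive functions are close to functions of few variables [6]. This is relevant to monotone models such as that of section 7, but it has no analogue for general convex sets. We use instead the coupling of Marton [15] and the interpolation of Gozlan, Roberto, Samson and Tetali [8].

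Existing discrete Prékopa–Leindler inequalities form intermediate points by mixing coordinates [8] or by rounding them [10], and a convex set need not contain such points. Our main observation is that a slight contraction of $\xi$ gives the distance function a total discrete curvature bounded independently of the dimension. Away from a few influential components, mixing coordinates then has almost the same first order effect as taking convex combinations.

Section 2 analyzes distance functions, and section 3 proves the inequality that replaces log-concavity. The covering theorem is in section 4 and the method in section 5. In section 6 we show what cannot be removed from the theorem. Section 7 returns to network design.

We write $\Xi=\prod_i\Xi_i$ and $\mu=\prod_i\mu_i$. Functions on $\Xi$ are treated as random variables under $\mu$, with norms $\|\cdot\|_r$. The Euclidean norm is $|\cdot|$. The vector $u$ with its $i$th component replaced by $a$ is $u^{i\to a}$.

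## 2. Distance functions and influential components

We shall need three known facts.

*Concentration.* Let $H$ be convex and 1-Lipschitz, with subgradients $v(u)=(v_1(u),\dots,v_s(u))$. On $\Xi$ we have $H(u)-H(u')\le\sum_{i:\,u_i\ne u_i'}|v_i(u)|$, and $\sum_i|v_i(u)|^2\le1$. Marton's transportation inequality then gives

$$
\log\mathbb E\,e^{t(H-\mathbb EH)}\le t^2/2\quad\text{for all } t\in\mathbb R \tag{4}
$$

(see [2, Section 8.4]). In particular, $\operatorname{Var}H\le1$. Inequality (4) also applies when some of the components are fixed.

*Entropy.* Let $\mathrm{KL}(\nu|\mu)$ denote the relative entropy. For every distribution $\nu$ and every function $\psi$,

$$
\mathbb E_\nu\psi\le \mathrm{KL}(\nu|\mu)+\log\mathbb E_\mu e^{\psi}, \tag{5}
$$

with equality when $\nu$ is proportional to $e^\psi\mu$ [2, Chapter 4].

*Hypercontractivity.* Every $f:\Xi\to\mathbb R$ has an orthogonal decomposition $f=\sum_{S\subseteq\{1,\dots,s\}}f_S$ such that $\mathbb E[f|\xi_I]=\sum_{S\subseteq I}f_S$ for all $I$. The *influence* of component $i$ is $\operatorname{Inf}_i(f)=\sum_{S\ni i}\|f_S\|_2^2$. It equals $\frac12\mathbb E(f(\xi)-f(\xi'))^2$, where $\xi'$ is obtained by redrawing $\xi_i$.

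If instead each component is redrawn independently with probability $1-\theta$, then $\mathbb E[f(\xi')|\xi]$ equals $\mathcal T_\theta f=\sum_S\theta^{|S|}f_S$. For $r>2$,

$$
\|\mathcal T_\theta f\|_r\le\|f\|_2\quad\text{if}\quad 0\le\theta\le(r-1)^{-1/2}\beta^{1/2-1/r} \tag{6}
$$

[18, Chapters 8 and 10]. Consequently, $\mathbb Ef^4\le(9/\beta)^\ell(\mathbb Ef^2)^2$ if $f_S=0$ for all $|S|>\ell$.

**Lemma 1.** *If $x\in Z$, then $D(x,0)\le\mathbb ED(x,\xi)\le2$.*

*Proof.* The first inequality is Jensen's. The function $H=D(x,\cdot)$ vanishes with probability at least $1/2$. Hence (4) with $t=-\mathbb EH$ yields $(\mathbb EH)^2\le2\log2$. □

Let us fix $\eta\in(0,1/2]$ and $\lambda\ge1$, and put $\Lambda=\exp(3\lambda+\lambda^2/2)$.

**Definition 2.** *A function $h$ is* tame *if $h(u)=H((1-\eta)u)$, where $H:\mathbb R^q\to[0,\infty)$ is convex and 1-Lipschitz, and $\mathbb EH(\xi)\le3$.*

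**Lemma 2.** *Let $h$ be tame, let $v(u)\in\partial h(u)$ for $u\in\Xi$, and let $f=e^{-\lambda h}$. Then*

(i) $\|h\|_2\le4$, $\ \mathbb E(1/f)\le\Lambda$, *and* $\ \mathbb E\langle v(\xi),\xi\rangle_+\le3/\eta$;

(ii) $\sum_i\operatorname{Inf}_i(f)\le\lambda^2$;

(iii) $\sum_{|S|>\ell}\|f_S\|_2^2\le 8\lambda/(\eta\sqrt\ell)$ *for every integer $\ell\ge1$.*

*Proof.* By convexity, $\mathbb Eh\le(1-\eta)\mathbb EH+\eta H(0)\le3$. The first two bounds in (i) now follow from (4). The third follows from

$$
H(\xi)=h\Big(\frac{\xi}{1-\eta}\Big)\ge h(\xi)+\frac{\eta}{1-\eta}\langle v(\xi),\xi\rangle .
$$

Suppose that the pair $(\xi,\xi')$ is exchangeable. Then $\frac12\mathbb E(f(\xi)-f(\xi'))^2=\mathbb E(f(\xi')-f(\xi))_+^2$, and

$$
(f(\xi')-f(\xi))_+\le\min\big\{1,\ \lambda\langle v(\xi),\xi-\xi'\rangle_+\big\}. \tag{7}
$$

Redrawing component $i$ gives $\operatorname{Inf}_i(f)\le\lambda^2\mathbb E|v_i(\xi)|^2$, which proves (ii).

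Now redraw each component with probability $1/\ell$. Given $\xi$, the variable $\langle v(\xi),\xi-\xi'\rangle$ has mean $\langle v(\xi),\xi\rangle/\ell$ and variance at most $1/\ell$. By (7) and (i),

$$
2\sum_S\big(1-(1-1/\ell)^{|S|}\big)\|f_S\|_2^2=\mathbb E(f(\xi)-f(\xi'))^2\le2\lambda\Big(\frac3{\eta\ell}+\frac1{\sqrt\ell}\Big).
$$

For $|S|>\ell$ the coefficient on the left is at least $2(1-1/e)>1$, and (iii) follows. □

Let us reveal the components one at a time. For a positive function $f$ put $M_i(u_{\le i})=\mathbb E[f\,|\,\xi_{\le i}=u_{\le i}]$.

**Definition 3.** *The function $f$ has a* $\delta$-jump *at step $i$ along $u$ if for some $a\in\Xi_i$*

$$
|M_i(u_{<i},a)-M_{i-1}(u_{<i})|>\delta M_{i-1}(u_{<i}).
$$

This property depends only on $u_{<i}$. The next proof uses hypercontractivity in the manner of Friedgut [7].

**Lemma 3.** *For every $\delta>0$ there is $\tau>0$, depending only on $\delta,\lambda,\eta,\beta$, with the following property. Let $h$ be tame, let $f=e^{-\lambda h}$, and let $I$ contain all $i$ with $\operatorname{Inf}_i(f)>\tau$. If the components in $I$ are revealed first, the probability that $f$ has a $\delta$-jump along $\xi$ at some step $i\notin I$ is at most $\delta^2$.*

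*Proof.* Put $m=\delta^2/(3\Lambda)$ and $b=\delta m/2$. Since $1/M_i\le\mathbb E[1/f\,|\,\xi_{\le i}]$, Doob's maximal inequality gives

$$
\mathbb P\{\min_iM_i<m\}\le m\Lambda=\delta^2/3 .
$$

Suppose that $M_{i-1}\ge m$ and that there is a jump at step $i$. Then $|M_i-M_{i-1}|>2b$ with conditional probability at least $\beta$.

We have $M_i-M_{i-1}=\sum_{\max S=i}f_S$. Write this sum as $\Delta_i'+\Delta_i''$, where $\Delta_i'$ collects the terms with $|S|\le\ell$. For $i\notin I$ we have $\mathbb E(\Delta_i')^2\le\tau$, and $\sum_i\mathbb E(\Delta_i')^2\le1$. The probability in question is therefore at most

$$
\frac{\delta^2}3+\frac1\beta\sum_{i\notin I}\Big(\frac{\mathbb E(\Delta_i')^4}{b^4}+\frac{\mathbb E(\Delta_i'')^2}{b^2}\Big)
\le\frac{\delta^2}3+\frac{(9/\beta)^\ell\tau}{\beta b^4}+\frac{8\lambda}{\beta b^2\eta\sqrt\ell}.
$$

Choose $\ell$ to make the last term at most $\delta^2/3$. Then choose $\tau$ to do the same for the middle term. □

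## 3. A tangent inequality

A positive, differentiable, log-concave function $\varphi$ satisfies

$$
-\langle\nabla\varphi(x),x^*-x\rangle\le\varphi(x)\log\frac{\varphi(x)}{\varphi(x^*)}.
$$

We shall derive an approximate version of this inequality for $\varphi(x)=\mathbb Ee^{-\lambda D(x,\theta\xi)}$. It is convenient to state it for two functions $h$ and $g$, which will correspond to $x$ and $x^*$.

Let $h,g:\mathbb R^q\to[0,\infty)$ be convex and 1-Lipschitz, and fix $v(u)\in\partial h(u)$. For $u\in\Xi$ define

$$
Y(u)=\min_{\zeta\in\Xi}\big\{g(\zeta)-h(u)-\langle v(u),\zeta-u\rangle\big\}. \tag{8}
$$

This quantity will play the role of the directional derivative of $D$. The total discrete curvature of $h$ is

$$
\Gamma(u)=\sum_{i=1}^s\sum_{a\in\Xi_i}\mu_i(a)B_i(u,a),\qquad
B_i(u,a)=h(u^{i\to a})-h(u)-\langle v_i(u),a-u_i\rangle\ge0 .
$$

Redrawing a component does not change $\mathbb Eh$, and the components are centered. Therefore

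$$
\mathbb E\Gamma=\mathbb E\langle v(\xi),\xi\rangle. \tag{9}
$$

For a tame $h$ this is at most $3/\eta$, whatever the dimension.

**Lemma 4.** *Let $f_0=e^{-\lambda h}$, $f_1=e^{-\lambda g}$, $\varphi_j=\mathbb Ef_j$, and $0<\delta\le1/2$. Let $F_j\subseteq\Xi$ be the set of points along which $f_j$ has a $\delta$-jump at some step. Then*

$$
\lambda\mathbb E[f_0Y]\le\varphi_0\log\frac{\varphi_0}{\varphi_1}+\frac{4\lambda\delta}\beta\,\mathbb E\Gamma+5\lambda^2\Big(\mu(F_0)+e^{\lambda^2}\sqrt{\mu(F_1)}\Big). \tag{10}
$$

*Proof.* Let $\nu_j=f_j\mu/\varphi_j$.

*The coupling.* We construct random vectors $U$ and $V$ component by component. Step $i$ is called *regular* if all earlier steps are regular, $f_0$ has no jump at step $i$ along $U$, and $f_1$ has none along $V$. This is determined by $(U_{<i},V_{<i})$.

At every step, $U_i$ has the conditional distribution $p_i=\nu_0(\cdot\,|U_{<i})$. At a regular step we put $p_i'=\nu_1(\cdot\,|V_{<i})$ and draw $(U_i,V_i)$ from a maximal coupling of $p_i$ and $p_i'$. At any other step we put $p_i'=p_i$ and $V_i=U_i$. Thus $U$ has distribution $\nu_0$, and $U_{>i}$ is conditionally independent of $V_{\le i}$ given $U_{\le i}$.

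At a regular step both $p_i/\mu_i$ and $p_i'/\mu_i$ lie in $[1-\delta,1+\delta]$. The event $\{V_i=a\ne U_i\}$ has conditional probability $(p_i'(a)-p_i(a))_+\le2\delta\mu_i(a)$. Every value of $U_i$ has conditional probability at least $\beta/2$. It follows that $\mathbb P\{V_i=a\,|\,U\}\le4\delta\mu_i(a)/\beta$ for $a\ne U_i$. Since $B_i(u,u_i)=0$,

$$
\sum_i\mathbb EB_i(U,V_i)\le\frac{4\delta}\beta\,\mathbb E\Gamma(U). \tag{11}
$$

*The interpolation.* Form $W^t$ by taking $W_i^t=V_i$ with probability $t$ and $W^t_i=U_i$ otherwise, using independent coins. Given all earlier components and coins, $W_i^t$ has distribution $(1-t)p_i+tp_i'$. Let $\omega_t$ be the distribution of $W^t$. The chain rule and the convexity of the relative entropy yield

$$
\mathrm{KL}(\omega_t|\mu)\le\mathrm{KL}(\nu_0|\mu)+tQ,\qquad
Q=\sum_i\mathbb E\big[\mathrm{KL}(p_i'|\mu_i)-\mathrm{KL}(p_i|\mu_i)\big].
$$

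By (5), $\nu_0$ minimizes $\mathrm{KL}(\nu|\mu)+\lambda\mathbb E_\nu h$. Hence $tQ+\lambda\mathbb E[h(W^t)-h(U)]\ge0$. Dividing by $t$ and letting $t\downarrow0$ we get

$$
0\le Q+\lambda\sum_i\mathbb E\big[h(U^{i\to V_i})-h(U)\big]
=Q+\lambda\mathbb E\langle v(U),V-U\rangle+\lambda\sum_i\mathbb EB_i(U,V_i).
$$

Taking $\zeta=V$ in (8) and using (11), we obtain

$$
\lambda\mathbb EY(U)\le\lambda\mathbb E[g(V)-h(U)]+Q+\frac{4\lambda\delta}\beta\,\mathbb E\Gamma(U). \tag{12}
$$

*The entropy term.* Let $T$ be the number of regular steps. Let $M_i$ be the conditional mean of $f_0$ under $\mu$ at $U_{\le i}$, and $M_i'$ that of $f_1$ at $V_{\le i}$. Only regular steps contribute to $Q$. At such a step the two entropies are the conditional means of $\log(M_i'/M_{i-1}')$ and $\log(M_i/M_{i-1})$. The sum telescopes, and

$$
\lambda\mathbb E[g(V)-h(U)]+Q=\log\frac{\varphi_0}{\varphi_1}+\mathbb ER, \tag{13}
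$$

where

$$
R=\big(\lambda g(V)+\log M_T'\big)-\big(\lambda h(U)+\log M_T\big).
$$

If $T=s$, then $R=0$.

Condition now on $T<s$ and on $(U_{\le T},V_{\le T})$. Let $\tilde h=h(U_{\le T},\cdot)$ and $\tilde g=g(V_{\le T},\cdot)$. Denote their means under $\tilde\mu=\prod_{i>T}\mu_i$ by $\bar h$ and $\bar g$. The common tail $U_{>T}=V_{>T}$ has distribution $\tilde\nu=e^{-\lambda\tilde h}\tilde\mu/M_T$. Put

$$
\kappa=\mathrm{KL}(\tilde\nu|\tilde\mu)=-\lambda\mathbb E_{\tilde\nu}\tilde h-\log M_T .
$$

Jensen's inequality, followed by (5) and (4), gives

$$
2\kappa\le2\lambda(\bar h-\mathbb E_{\tilde\nu}\tilde h)\le\kappa+2\lambda^2,
$$

so $\kappa\le2\lambda^2$. Again by (5) and (4),

$$
\lambda\mathbb E_{\tilde\nu}\tilde g\le\kappa+\lambda\bar g+\lambda^2/2,\qquad \log M_T'\le-\lambda\bar g+\lambda^2/2 .
$$

The conditional mean of $R$ is thus at most $2\kappa+\lambda^2\le5\lambda^2$.

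If we continued $V$ after step $T$ with the conditional distributions of $\nu_1$, the resulting vector would have distribution $\nu_1$. Consequently $\mathbb P\{T<s\}\le\nu_0(F_0)+\nu_1(F_1)$, and

$$
\mathbb ER\le5\lambda^2\big(\nu_0(F_0)+\nu_1(F_1)\big). \tag{14}
$$

Combine (12)–(14) and multiply by $\varphi_0\le1$. Since $f_0\le1$, we have $\varphi_0\mathbb E\Gamma(U)\le\mathbb E\Gamma(\xi)$ and $\varphi_0\nu_0(F_0)\le\mu(F_0)$. Finally, the Cauchy–Schwarz inequality, (4) and $\varphi_1\ge e^{-\lambda\mathbb Eg}$ give

$$
\nu_1(F_1)\le\sqrt{\mu(F_1)}\,\|f_1\|_2/\varphi_1\le e^{\lambda^2}\sqrt{\mu(F_1)}.
$$

This proves (10). □

The error terms become small when we condition on the influential components.

**Proposition 1.** *For every $\gamma>0$ there is $\tau>0$, depending only on $\gamma,\lambda,\eta,\beta$, with the following property. Let $h$ and $g$ be tame, $f_0=e^{-\lambda h}$ and $f_1=e^{-\lambda g}$. Let $I$ contain every component with influence greater than $\tau$ on $f_0$ or on $f_1$, and put $\varphi_j=\mathbb E[f_j|\xi_I]$. Then for every function $w=w(\xi_I)$ with values in $[0,1]$,*

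$$
\lambda\mathbb E[wf_0Y]\le\mathbb E\Big[w\varphi_0\log\frac{\varphi_0}{\varphi_1}\Big]+\gamma. \tag{15}
$$

*Proof.* Fix $\xi_I$ and apply Lemma 4 to $h$ and $g$ as functions of the remaining components. Restricting the minimum in (8) to $\zeta_I=\xi_I$ can only increase it. Omitting the terms $i\in I$ can only decrease $\Gamma$.

Multiply the resulting inequality by $w$ and average over $\xi_I$. Let $\tau$ be given by Lemma 3. By (9), Lemma 2(i) and Jensen's inequality, the mean error is at most

$$
\frac{12\lambda\delta}{\beta\eta}+5\lambda^2\big(\delta^2+e^{\lambda^2}\delta\big).
$$

It remains to choose $\delta$ so that this is at most $\gamma$. □

## 4. Aggregated scenarios and convex covers

We first treat small risk levels, for which one convex constraint is enough. Define the convex, lower semicontinuous function

$$
\Psi(x)=\mathbb E\big(D(x,(1-\varepsilon)\xi)-\varepsilon/2\big)_+ .
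$$

**Proposition 2.** *There is $\alpha_0=\alpha_0(\varepsilon,\beta)\in(0,1/2]$ such that for $\alpha\le\alpha_0$ every $x\in Z$ satisfies $\Psi(x)\le\varepsilon\alpha/8$. Every $x$ with $\Psi(x)\le\varepsilon\alpha/2$ satisfies $\mathbb P\{D(x,(1-\varepsilon)\xi)>\varepsilon\}\le\alpha$.*

*Proof.* The second assertion is Markov's inequality. For the first, let $x\in Z$, $H=D(x,\cdot)$ and $\theta=1-\varepsilon$. Choose $r>2$ so close to 2 that (6) applies. If every component is redrawn with probability $\varepsilon$, then $\mathbb E[\xi'|\xi]=\theta\xi$. Hence $H(\theta\xi)\le\mathcal T_\theta H(\xi)$, and

$$
\Psi(x)\le(2/\varepsilon)^{r-1}\,\mathbb E(\mathcal T_\theta H)^r\le(2/\varepsilon)^{r-1}(\mathbb EH^2)^{r/2}.
$$

We have $\mathbb P\{H>0\}\le\alpha$. By Lemma 1 and (4), also $\mathbb P\{H>2+t\}\le e^{-t^2/2}$ for $t\ge0$. Integrating these bounds gives $\mathbb EH^2\le C\alpha\log(1/\alpha)$ with an absolute constant $C$. Since $r/2>1$, the assertion follows. □

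Suppose now that $\alpha>\alpha_0$. We choose the constants in the following order:

$$
\sigma=\frac{\varepsilon\alpha_0}8,\qquad \lambda=\frac1\varepsilon\log\frac4\varepsilon,\qquad \eta=\frac\sigma{2\lambda},\qquad \gamma=\frac{\sigma^2}{4\Lambda},\qquad \rho=\frac\gamma{15\lambda}.
$$

We take $\tau$ from Proposition 1 and put $\tau'=\tau\rho^2/(2\lambda^2)\le\tau$. All these numbers depend only on $\varepsilon$ and $\beta$. With $\theta=1-\eta$, let

$$
h_x(u)=D(x,\theta u),\qquad f_x=e^{-\lambda h_x}.
$$

The function $h_x$ is tame whenever $\mathbb ED(x,\xi)\le3$, and in particular for $x\in Z$.

**Lemma 5.** *If $x\in Z$, then $\mathbb Ef_x\ge1-\alpha-\sigma$. If $\mathbb Ef_x\ge1-\alpha-4\sigma$, then $x$ satisfies (3) with $\theta=1-\eta$.*

*Proof.* Let $x\in Z$ and $\xi\in K(x)$. By convexity and Lemma 1, $h_x(\xi)\le\eta D(x,0)\le2\eta$. Thus $f_x(\xi)\ge1-\sigma$, which gives the first assertion. Under the second assumption,

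$$
(1-\varepsilon/4)\,\mathbb P\{h_x>\varepsilon\}\le1-\mathbb Ef_x\le(1+\varepsilon/2)\alpha,
$$

and $(1+\varepsilon/2)/(1-\varepsilon/4)\le1+\varepsilon$. □

**Definition 4.** *The* label *of a point $x^*\in Z$ is the pair $(J,z)$, where $J=\{i:\operatorname{Inf}_i(f_{x^*})>\tau'\}$ and, for each value $a$ of $\xi_J$, the number $z(a)$ is $\mathbb E[1-f_{x^*}\,|\,\xi_J=a]$ rounded down to a multiple of $\rho$.*

By Lemma 2(ii), $|J|\le j_0=\lfloor\lambda^2/\tau'\rfloor$. Each component has at most $1/\beta$ values. Hence all labels belong to an explicit list of length at most

$$
(s+1)^{j_0}(1+1/\rho)^{\beta^{-j_0}}\le(2s)^k,\qquad k=k(\varepsilon,\beta). \tag{16}
$$

The values of $\xi_J$ may be viewed as aggregated scenarios, and $z(a)$ as the risk allotted to scenario $a$. By Lemma 5,

$$
\sum_a\mathbb P\{\xi_J=a\}\,z(a)\le\alpha+\sigma .
$$

If the sets $K(x)$ are closed downwards, then $a\le a'$ implies $z(a)\le z(a')$. In that case a label is a fractional solution of a precedence constrained knapsack system as in [20], but with a bounded number of scenarios.

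The next result separates an unsatisfactory point from all feasible points with a given label at once. Suppose that

$$
\mathbb ED(x,\xi)\le3,\qquad \mathbb Ef_x\le1-\alpha-2\sigma. \tag{17}
$$

Given $(J,z)$, choose a set $I_x$ with

$$
\{i:\operatorname{Inf}_i(f_x)>\tau\}\subseteq I_x\subseteq\{i:\operatorname{Inf}_i(f_x)>\tau/2\},
$$

and put $I=J\cup I_x$. Let $\hat\varphi(\xi_I)\in[0,1]$ differ everywhere from $\mathbb E[f_x|\xi_I]$ by at most $\rho$. Define

$$
w=\big(1-z(\xi_J)-\hat\varphi(\xi_I)\big)_+ . \tag{18}
$$

**Proposition 3.** *Let $x$ satisfy (17), let $x^*\in Z$ have label $(J,z)$, and let $Y$ be defined by (8) with $h=h_x$ and $g=h_{x^*}$. Then $\lambda\mathbb E[wf_xY]\le-2\gamma$.*

*Proof.* Since $\tau'\le\tau$, Proposition 1 applies to the set $I$, and we use its notation. By Lemma 2(ii), $|I_x|\le2\lambda^2/\tau$. Hence

$$
\big\|\varphi_1-\mathbb E[f_{x^*}|\xi_J]\big\|_2^2\le\sum_{i\in I\setminus J}\operatorname{Inf}_i(f_{x^*})\le\frac{2\lambda^2}\tau\,\tau'=\rho^2 .
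$$

Therefore $\|w-w_0\|_2\le3\rho$, where $w_0=(\varphi_1-\varphi_0)_+$.

Put $L=\varphi_0\log(\varphi_0/\varphi_1)$. By Jensen's inequality, $|L|\le1+\lambda\mathbb E[g|\xi_I]$, so $\|L\|_2\le5\lambda$. Whenever $\varphi_0\le\varphi_1\le1$ we have $\log(\varphi_1/\varphi_0)\ge\varphi_1-\varphi_0$. Lemma 5 and (17) give $\mathbb Ew_0\ge\sigma$, and Lemma 2(i) gives $\mathbb E(1/\varphi_0)\le\Lambda$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[w_0L]\le-\mathbb E[\varphi_0w_0^2]\le-\frac{(\mathbb Ew_0)^2}{\mathbb E(1/\varphi_0)}\le-\frac{\sigma^2}\Lambda=-4\gamma .
$$

Thus $\mathbb E[wL]\le-4\gamma+15\lambda\rho=-3\gamma$, and (15) completes the proof. □

**Theorem 1.** *For all $\varepsilon,\beta\in(0,1/2]$ there is $k=k(\varepsilon,\beta)$ such that the following holds. Let $\xi$ have $s$ independent $\beta$-balanced components, normalized as in section 1, let $G$ be closed and convex, and let $\alpha\in(0,1/2]$. Then $Z$ is contained in the union of at most $(2s)^k$ closed convex sets, all of whose points are $\varepsilon$-feasible. If $\alpha\le\alpha_0(\varepsilon,\beta)$, one set suffices, and (3) holds on it with $\alpha$ in place of $(1+\varepsilon)\alpha$.*

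*Proof.* For $\alpha\le\alpha_0$ take $\{x:\Psi(x)\le\varepsilon\alpha/2\}$ and use Proposition 2. For $\alpha>\alpha_0$ take, for each label, the closed convex hull of the points of $Z$ with that label. The number of these sets is bounded by (16).

Let $x=\sum_jt_jx^j$ be a convex combination of points with the same label. By Lemma 1 and convexity, $\mathbb ED(x,\xi)\le2$. Fix subgradients $v$ of $h_x$. Let $Y_j$ be given by (8) with $h=h_x$ and $g=h_{x^j}$, and let $\zeta^j$ attain the minimum at a given $u$. The joint convexity of $D$ implies

$$
\sum_jt_jh_{x^j}(\zeta^j)\ge h_x\Big(\sum_jt_j\zeta^j\Big)\ge h_x(u)+\Big\langle v(u),\sum_jt_j\zeta^j-u\Big\rangle .
$$

Thus $\sum_jt_jY_j\ge0$ everywhere on $\Xi$.

If $x$ satisfied (17), Proposition 3 would give $\mathbb E[wf_xY_j]<0$ for every $j$, with the same $w\ge0$. This is impossible. Hence $\mathbb Ef_x>1-\alpha-2\sigma$, and Lemma 5 yields (3) with $\theta=1-\eta$. The set of points satisfying (3) for a fixed $\theta$ is closed, because $D$ is lower semicontinuous and $\Xi$ is finite. □

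If $X$ is compact, we can intersect these sets with $X$, attach distinct binary vectors to them, and take the convex hull. This gives a mixed integer convex relaxation of (1) whose feasible points are all $\varepsilon$-feasible. It has $\lceil k\log_2(2s)\rceil$ binary variables, instead of one for each scenario.

For scalar components and moderate risk levels, the result can be expressed by a contraction alone.

**Corollary 1.** *Let the components be scalar with $\operatorname{diam}\Xi_i=1$, and let $\alpha\le\beta/10$ and $\varepsilon\le\beta/200$. Then every $\varepsilon$-feasible $x$ satisfies*

$$
\mathbb P\big\{(x,(1-51\varepsilon/\beta)\xi)\in G\big\}\ge1-(1+\varepsilon)\alpha .
$$

*Proof.* We have $\mathbb E\xi_i^2\ge\beta/2$ and $\mathbb E\xi_i^4\le(\mathbb E\xi_i^2)^2/\beta$. For a unit vector $e$, the variable $S=\langle e,\xi\rangle$ therefore satisfies $\mathbb ES^2\ge\beta/2$ and $\mathbb ES^4\le\frac3{2\beta}(\mathbb ES^2)^2$. By Hölder's inequality,

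$$
\mathbb ES_+=\tfrac12\mathbb E|S|\ge(\beta\,\mathbb ES^2/6)^{1/2}\ge\beta/\sqrt{12}.
$$

The Paley–Zygmund inequality, applied to $S_+$ at one tenth of its mean, gives $\mathbb P\{S>\beta/35\}\ge0.81\beta/6>(1+\varepsilon)\alpha$.

Consequently, some realization has both $S>\beta/35$ and $D(x,\theta\xi)\le\varepsilon$. The support function of $K(x)$ at $e$ is then at least $\theta\beta/35-\varepsilon\ge\beta/50$. Since $e$ was arbitrary, $K(x)$ contains the ball of radius $\beta/50$ about the origin. Hence $D(x,\theta\xi)\le\varepsilon$ implies $\theta\xi\in(1+50\varepsilon/\beta)K(x)$, and so $(1-51\varepsilon/\beta)\xi\in K(x)$. □

## 5. Cutting plane method for probabilistic constraints

For $\alpha>\alpha_0$ the sets in Theorem 1 are defined implicitly, but Proposition 3 supplies cuts for them. We make the following computational assumptions.

- The set $X$ has a separation oracle. It contains a ball of radius $R_0$ and lies in the ball of radius $R_1$ about the origin.
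- Values and subgradients of $c$ are available on $X$.
- For $x\in X$ and $u\in\operatorname{conv}\Xi$ we have $D(x,u)\le\bar D$, with a known $\bar D\ge1$. An oracle returns $D(x,u)$ and a subgradient $(a(x,u),b(x,u))$ of $D$ at $(x,u)$.

In the case (2), the last oracle is a convex quadratic program for one scenario, and its multipliers give the subgradient. We count oracle calls, random draws, and arithmetic operations on real numbers, including roots and exponentials.

We perform one run for each pair $(J,z)$ in the list (16), or a single run if $\alpha\le\alpha_0$. Each run is the central cut ellipsoid method [9], started from the ball of radius $R_1$. A cut with a vector $y$ at the center $x$ retains the half-space $\{x':\langle y,x'-x\rangle\le0\}$. A zero vector ends the run. The symbol $\hat{\mathbb E}$ denotes an average over a sample drawn anew in each step.

**Step 1** If $x\notin X$, cut with a separating vector and pass to the next center.

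**Step 2** If $\hat{\mathbb E}D(x,\xi)>11/4$, cut with $\hat{\mathbb E}a(x,\xi)$ and pass to the next center.

**Step 3** If $\alpha>\alpha_0$, go to Step 4. Otherwise form the sample version $\hat\Psi$ of $\Psi$. If $\hat\Psi(x)\le3\varepsilon\alpha/8$, go to Step 6. If not, put $u=(1-\varepsilon)\xi$, cut with $\hat{\mathbb E}[\mathbf 1_{\{D(x,u)>\varepsilon/2\}}a(x,u)]$, and pass to the next center.

**Step 4** If $\hat{\mathbb E}f_x\ge1-\alpha-3\sigma$, go to Step 6. Otherwise estimate the influences of $f_x$, and let $I_x$ consist of the components with estimates above $3\tau/4$. Estimate $\mathbb E[f_x|\xi_I]$ for each value of $\xi_I$, and form the weight (18).

**Step 5** Cut with $\hat{\mathbb E}[wf_x(\xi)\,a(x,\theta\xi)]$ and pass to the next center.

**Step 6** Record $x$, cut with a subgradient of $c$, and pass to the next center.

Given an accuracy $\omega\in(0,1)$, put $\kappa=\min\{\varepsilon\alpha/8,\gamma/\lambda\}$ and $t=\min\{\omega,\kappa/(4\bar D)\}$. Each run makes at most $1+\lceil2n(n+1)\log(R_1/(tR_0))\rceil$ cuts. The output is the cheapest point recorded in any run.

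**Theorem 2.** *Fix $\varepsilon$ and $\beta$. Suppose that the assumptions of Theorem 1 and of this section hold, and that (1) has an optimal solution $x^*$. For any $\omega,\pi\in(0,1)$ the sample sizes can be chosen so that, with probability at least $1-\pi$, the method returns an $\varepsilon$-feasible $x\in X$ with*

$$
c(x)\le c(x^*)+\omega\big(\sup_Xc-\inf_Xc\big)
$$

*after a number of operations and oracle calls polynomial in $n$, $q$, $1/\alpha$ and $\log\frac{R_1\bar D}{R_0\omega\pi}$. If $\alpha\le\alpha_0$, then (3) holds with $\alpha$ in place of $(1+\varepsilon)\alpha$.*

*Proof.* Call a run *correct* if it uses the label of $x^*$, or if $\alpha\le\alpha_0$. We require the following accuracies:

- $1/4$ for $\mathbb ED(\cdot,\xi)$ in Step 2, at both $x$ and $x^*$;
- $\varepsilon\alpha/16$ for $\Psi$ in Step 3, at both $x$ and $x^*$;
- $\sigma$, $\tau/4$ and $\rho$, respectively, for the three kinds of estimates in Step 4;
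- $\gamma/\lambda$ for $\mathbb E[wf_xY]$ in Step 5 of the correct run.

Here $Y$ is given by (8) with $h=h_x$, $g=h_{x^*}$ and $v(u)=\theta b(x,\theta u)$. The quantities involving $x^*$ are used only in the analysis.

The diameter of $\Xi$ is at most $\sqrt s$. After an accurate Step 2 has been passed we have $\mathbb ED(x,\xi)\le3$, so $|Y|\le3+2\sqrt s$. Each estimate is thus an average of independent variables lying in an interval of length $O(\sqrt s)$. The required accuracies are at least a constant multiple of $\alpha$, and $|I|$ is bounded by a constant. By Hoeffding's inequality and the union bound, samples of polynomial size make all estimates accurate with probability at least $1-\pi$. Assume that they are.

Every recorded point, in every run, is then $\varepsilon$-feasible, by Proposition 2 or Lemma 5.

Consider the correct run. Each cut $y$ from Steps 2, 3 and 5 satisfies

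$$
\langle y,x^*-x\rangle\le-\kappa. \tag{19}
$$

In Steps 2 and 3 this follows from the convexity of the sample average, together with Lemma 1 or Proposition 2. In Step 5 the point $x$ satisfies (17). The subgradient inequality for $D$, between $(x,\theta u)$ and $(x^*,\theta\zeta)$, gives $\langle a(x,\theta u),x^*-x\rangle\le Y(u)$. By Proposition 3,

$$
\langle y,x^*-x\rangle\le\hat{\mathbb E}[wf_xY]\le-\gamma/\lambda .
$$

Each of these cuts averages vectors $a(x,u)$ with multipliers in $[0,1]$. Hence $\langle y,x'-x\rangle\le\bar D$ for all $x'\in X$. By (19) and the choice of $t$, none of them removes a point of $X'=(1-t)x^*+tX$, and none of them is zero. Step 1 does not remove such a point either.

If the run ends with a zero subgradient in Step 6, the recorded point minimizes $c$ on $X$. Otherwise, each cut reduces the volume by a factor of at least $e^{1/(2n+2)}$, so the final ellipsoid has smaller volume than $X'$. Some $x'\in X'$ has then been removed in Step 6. The point recorded there satisfies $c(x)\le c(x')$, and the convexity of $c$ gives the asserted bound. □

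## 6. Limits of the approximation

The restrictions in Theorem 1 are not artifacts of the proof.

**Proposition 4.** *Let $0<\varepsilon\le1/12$. Any exponent for which Theorem 1 holds satisfies $k(\varepsilon,1/2)\ge2^{\lfloor1/(4\varepsilon)\rfloor-3}$. Moreover, no bound polynomial in $s$ is possible after any one of the following changes:*

(a) *the event in (3) is replaced by $\{\xi\notin K(x)\}$;*

(b) *the lower bound $\beta$ is dropped;*

(c) *independence is dropped;*

(d) *the right hand side of (3) is replaced by $\alpha$.*

*Proof.* A *coin* is a variable uniformly distributed on $\{-1/2,1/2\}$. Take $m$ disjoint blocks of $b\ge3$ independent coins, and require the sum in block $j$ to be at most $x_j$. Let $\alpha=1/2$ and $t=2^{b-1}$. For a set $S$ of $t$ blocks put $x^S_j=b/2-1$ if $j\in S$, and $x_j^S=b/2$ otherwise. A block is *bad* if all its coins are positive, which has probability $1/(2t)$. Thus $x^S\in Z$.

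Let $|S\cap S'|\le t/4$, and let $x$ be the midpoint of $x^S$ and $x^{S'}$. Some block in $S\cup S'$ is bad with probability at least $1-e^{-7/8}>(1+\varepsilon)\alpha$. On this event $\xi\notin K(x)$. If $b=\lfloor1/(4\varepsilon)\rfloor$, we even have

$$
D(x,\theta\xi)\ge\frac{1-\varepsilon b}{2\sqrt b}>\varepsilon\qquad\text{for all }\theta\in[1-\varepsilon,1].
$$

So $x^S$ and $x^{S'}$ cannot lie in the same set of the cover.

For a given $S$, the fraction of sets $S'$ with $|S\cap S'|\ge t/4$ is at most $2^t(t/m)^{t/4}$. The cover therefore needs at least $(m/(16t))^{t/4}$ sets. Letting $m\to\infty$ gives $k\ge t/4=2^{b-3}$.

For (a), the same argument applies with an arbitrary $b$. With $m=32t$ it gives $2^{t/4}$ sets for $s=32tb$.

For (b), replace block $j$ by one centered Bernoulli variable with parameter $1/(2t)$, and require $\xi_j+1/(2t)\le x_j$. For (c), replace it by two coins that differ with probability $1/(2t)$, and require $|\xi_j-\xi_j'|\le x_j$. In both cases let $x^S$ be 0 on $S$ and 1 elsewhere, and call a block bad if the left side of its inequality equals 1. A bad block in $S\cup S'$ gives $D(x,\theta\xi)\ge(1/2-\varepsilon)/\sqrt2>\varepsilon$ at the midpoint. With $m=32t$ we again need $2^{t/4}$ sets.

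For (d), take independent coins $\xi_0,\dots,\xi_{2t}$, the inequalities $\xi_0+\xi_j\le x_j$ for $j=1,\dots,2t$, and $\alpha=1/2-2^{-t-1}$. For $|S|=t$, the vector equal to 0 on $S$ and 1 elsewhere belongs to $Z$. At the midpoint of two different such vectors, $\mathbb P\{D(x,\theta\xi)>\varepsilon\}\ge1/2-2^{-t-2}>\alpha$. Hence $\binom{2t}t$ sets are needed. □

## 7. Network design illustration

Let us return to the model of [20, section 6]. A directed network has positive rational unit costs of arc capacity. A random nonnegative vector $d$ specifies the amounts to be shipped between pairs of distinct nodes, each pair being joined by a path. The routing is chosen after $d$ is observed. We seek the cheapest capacities $x$ that can carry $d$ with probability at least $1-\alpha$.

We assume that $d=d_1+\dots+d_s$, where the $d_i$ are independent $\beta$-balanced random vectors with rational data. The demand in [20] is a common traffic factor plus independent terms. It has this form once each normal variable is replaced by a balanced discrete one, provided that the demands stay nonnegative. In this model the perturbation in Definition 1 can be paid for by a small increase of the capacities.

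**Corollary 2.** *Fix $\varepsilon,\beta\in(0,1/2]$, and let $\alpha\le1/2$. With probability at least $1-\pi$ one can find capacities that cost at most $1+\varepsilon$ times the optimum and carry $d$ with probability at least $1-(1+\varepsilon)\alpha$. The numbers of operations and of convex quadratic programs are polynomial in the size of the data, $1/\alpha$ and $\log(1/\pi)$. If $\alpha\le\alpha_0(\varepsilon/8,\beta)$, the capacities satisfy the original probabilistic constraint.*

*Proof.* Subtract from each $d_i$ its coordinatewise minimum, and collect these minima in one constant summand. By independence, this summand is the coordinatewise minimum of $d$. We may therefore assume that all summands are nonnegative.

Let $\chi_i$ be the unit vector indicating the value taken by $d_i$, and put $\xi_i=(\chi_i-\mathbb E\chi_i)/\sqrt2$. Let $(x,u)\in G$ if there is a vector $y\ge0$ with $y\ge\sqrt2u+\mathbb E\chi$ such that $x$ can carry the demand $\sum_i\sum_ay_{ia}\,a$. Here $a$ ranges over the values of $d_i$. This set has the form (2), and $\xi\in K(x)$ exactly when $x$ can carry $d$.

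Take $X=[0,\bar d]^n$, where $\bar d$ is the largest total demand. Since $-\mathbb E\chi/\sqrt2\in K(x)$ for all $x\in X$, we may take $\bar D=\sqrt s$.

If $\mathbb P\{d=0\}\ge1-\alpha$, then $x=0$ is optimal. Otherwise the optimal value is at least the smallest arc cost times the smallest positive entry of a value of a summand. Apply Theorem 2 with $\varepsilon'=\varepsilon/8$. A value of $\omega$ with polynomially many bits then gives an $\varepsilon'$-feasible $x$ whose cost is at most $1+\varepsilon'$ times the optimum.

If $D(x,\theta\xi)\le\varepsilon'$, the vector $y$ corresponding to the nearest point of $K(x)$ satisfies

$$
y\ge(\theta-\sqrt2\,\varepsilon')\chi\ge(1-3\varepsilon')\chi,
$$

because $\chi$ is binary and $y\ge0$. Thus $x/(1-3\varepsilon')$ can carry $d$. It remains to note that $(1+\varepsilon')/(1-3\varepsilon')\le1+\varepsilon$. □

At the same risk, the scaling argument of [21, 22] gives the cost factor $1+1/\varepsilon$, although it applies to arbitrary distributions. We do not know whether Theorem 1 extends to Poisson components with means bounded away from zero. Proposition 4(b) shows that some restriction on rare values is unavoidable.
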